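# The scenario capacity of importance sampling for planning under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Scenario-based POMDP planners such as IS-DESPOT use one importance distribution to compare all policies. For a single policy, the ideal distribution needs only one scenario, however rare failure is. This paper determines how many scenarios planning needs under the best possible distribution. For every finite mixing POMDP in which failure means that a hazard persists for $D$ steps, the answer is $e^{(R^*+o(1))D}$. The constant $R^*$, which we call the scenario capacity, is obtained from a Bellman recursion with power means. Above this rate, a suitable importance distribution estimates all optimal action values with vanishing relative error. Below it, every importance distribution underestimates the optimal risk by an exponential factor, and we find the best attainable exponent at every positive rate. The exponent formula extends to failures in which an accumulated quantity exceeds a margin. The capacity is zero for fully observable problems, but it can be positive with only two hazard states and two actions. For memoryless hazards with equally good actions, it is a Shannon capacity.*

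**Keywords**

Planning under uncertainty, POMDP, importance sampling, rare events, sample complexity

## 1. Introduction

Serious robot failures often arise from a chain of mishaps, such as a brake that does not respond for several steps. Their probability decays exponentially with the length of the chain, so a planner that samples futures with their natural probabilities seldom sees one. Luo et al. (2019) addressed this problem with IS-DESPOT, which plans in a *partially observable Markov decision process* (POMDP) using importance-sampled scenarios.

Their experiments show large gains, but their analysis leaves open how much can be gained. Their error bound is that of DESPOT (Somani et al., 2013), with the additive error multiplied by a maximum weight that is at least one. Their optimal importance distribution is derived for one policy, and it transfers to other policies only under a similarity assumption. What is the best importance distribution for *planning*, and how many scenarios does it need?

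We answer both questions to first order in the exponent. The obstacle specific to planning is that a scenario must fix the current hidden state before the planner chooses its later actions. Those actions decide which states are dangerous. We show that the cost of this early commitment is measured exactly by one number, the *scenario capacity* $R^*$ (Section 3). We construct distributions that succeed at every rate above $R^*$, and we prove that no distribution succeeds at a lower rate, however it is designed or learned. No similarity between policies is assumed.

The construction departs from variance minimization. It uses moments of order less than one, and each scenario adjusts that order according to its own accumulated weight (Section 4).

## 2. Background

### 2.1. POMDP preliminaries

Let $S$ be a finite set of *hazard states*, and let $A$ and $Z$ be finite sets of actions and observations. There is also an absorbing safe state outside $S$. For $s,s'\in S$, let $p(s',z|s,a)$ be the probability of moving to $s'$ and observing $z$. The remaining probability leads to the safe state. The initial belief $b_0$ is a distribution on $S$, and the robot *fails* if it is still in $S$ after $D$ steps. For a fixed horizon, any failure event can be put in this form by enlarging the state.

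A *trajectory* is a sequence $\zeta=(s_0,a_1,s_1,z_1,\dots,a_D,s_D,z_D)$ with all states in $S$. Its *history* is its sequence of actions and observations. Put

$$p(\zeta)=b_0(s_0)\prod_{t=1}^D p(s_t,z_t|s_{t-1},a_t)$$

We write $p_b$ or $p_s$ when the process starts from another belief $b$ or from a state $s$. A *policy* $\pi$ maps histories to actions, and $\zeta\in\pi$ means that the actions of $\zeta$ agree with $\pi$. The risk of $\pi$ is $V_\pi=\sum_{\zeta\in\pi}p(\zeta)$. Let $V^*$ be the least risk, and let $Q^*(a)$ be the least risk among policies with first action $a$.

For a history $h$, let $P_h(s,s')$ be the probability, starting from $s$ and taking the actions of $h$, of receiving the observations of $h$ and ending in $s'$. The POMDP is *mixing* if the following hold.

1. No action guarantees escape: $\sum_{s',z}p(s',z|s,a)>0$ for all $s,a$.
2. For some $\ell\ge1$ and every $h$ of length $\ell$, each column of $P_h$ is either zero or strictly positive.

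Positive transition probabilities imply mixing, whatever the sensor. Mixing also holds if all observation probabilities are positive and any $\ell$ actions can lead from any hazard state to any other. In asymptotic statements, the model is fixed and $D\to\infty$. Logarithms are natural.

### 2.2. Importance sampling

An *importance distribution* has the form

$$q(\zeta)=q(s_0)\prod_{t=1}^D q(s_t,z_t\mid\zeta_{0:t-1},a_t)\tag{1}$$

where each factor has total mass at most one, and missing mass leads to the safe state. This includes the Markov distributions of Luo et al. (2019) and also allows dependence on the whole past. As functions of $\zeta$, importance distributions form a compact convex set.

A *scenario* is a sequence of random numbers that drives (1). It determines one simulation for every policy, and these simulations form the planner's search tree. Let $X_\pi=p(\zeta)/q(\zeta)$ if the simulation under $\pi$ produces a trajectory $\zeta$, and let $X_\pi=0$ if it reaches safety. The average of $X_\pi$ over $K$ independent scenarios is $\hat V_\pi$. Given a policy class $\Pi_D$, the planner computes

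$$\hat Q(a)=\min_{\pi\in\Pi_D:\ \pi\text{ starts with }a}\hat V_\pi,\qquad \hat V=\min_a\hat Q(a)$$

Restricting the class controls overfitting, as regularization does in DESPOT. We call the classes $\Pi_D$ *admissible* if they have three properties.

- **(P1)** $\log|\Pi_D|\le e^{o(D)}$.
- **(P2)** For each $a$, some $\pi\in\Pi_D$ starts with $a$ and has $V_\pi=(1+o(1))Q^*(a)$.
- **(P3)** For each $L$ and all large $D$, $\Pi_D$ contains every policy that depends only on the time and on the observations in the current block of $L$ steps.

Admissible classes exist for every mixing POMDP. One example is the class of policy graphs with at most $D^{2|S|}$ nodes (Appendix A.2).

### 2.3. Related work

Planning with fixed scenarios goes back to trajectory trees (Kearns et al., 2000) and PEGASUS (Ng and Jordan, 2000). Guarantees for weighted POMDP planners give sufficient sample sizes in terms of bounded likelihood ratios (Lim et al., 2023; Luo et al., 2019). LEADER learns an importance distribution by playing against the planner (Danesh et al., 2022). These works do not identify the best attainable sample size.

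For a fixed target and proposal, Chatterjee and Diaconis (2018) show that the required sample size is roughly the exponential of a relative entropy. Beh and Morio (2026) derive variance-optimal densities for several expectations. Dupuis and Wang (2004) use games to design feedback importance samplers for a given rare event. In our problem, the sampler must respect the order in which actions are revealed, and only the minimum over policies needs to be estimated. Another line of work changes the proposal along the iterates of a stochastic gradient method (Aolaritei et al., 2025; Lam and Meesena, 2026).

Several of our tools come from information theory. The one-step form of our recursion is Gallager's (1965) function, and its minimax identity is the equality of Rényi capacity and radius (Csiszár, 1995). Choosing a different order in each block is Augustin's idea for the sphere-packing bound with feedback; see Nakiboğlu (2019). We implement it through Blackwell's (1956) approachability argument with exponential weights (Freund and Schapire, 1997). Bounding a sum by fractional moments is a standard device. There is also an analogy between $K$ scenarios and an online algorithm with $\log K$ nats of advice (Mikkelsen, 2016).

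To our knowledge, the characterization of importance-sampled planning below is new, including the passage from exponents to vanishing relative error for closed-loop policies.

## 3. Scenario capacity

### 3.1. Overview

The mean of $\hat V_\pi$ says little about its typical size, because it may come from weights that never appear among $K$ scenarios. Moments of order $\beta<1$ discount such weights. We therefore study

$$M_\beta(q,\pi)=\mathbb E\big(X_\pi^\beta\big)=\sum_{\zeta\in\pi}p(\zeta)^\beta q(\zeta)^{1-\beta},\qquad 0<\beta<1$$

The sampler wants this quantity to be large for every policy. The resulting game has a recursive description, and its values determine the limits of planning.

### 3.2. A Bellman recursion with power means

Let $\sigma(a|h)$ be a randomized policy. Set $\xi_h(s)=1$ for histories of length $D$. For shorter histories, set

$$\xi_{h,a}(s)=\sum_{s',z}p(s',z|s,a)\,\xi_{haz}(s'),\qquad 
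\xi_h(s)=\Big(\sum_a\sigma(a|h)\,\xi_{h,a}(s)^\beta\Big)^{1/\beta}\tag{2}$$

Define the *$\beta$-value*

$$V^{(\beta)}=\min_\sigma\sum_s b_0(s)\,\xi_\varnothing(s)\tag{3}$$

For deterministic $\sigma$, equation (2) is ordinary policy evaluation. Hence $V^{(\beta)}\le V^{(1)}=V^*$. When $\beta<1$, randomizing between actions that fail in different hidden states can make the inequality strict.

For a mixing POMDP, the limits $\lambda_\beta=\lim_D D^{-1}\log V^{(\beta)}$ exist (Lemma 1). Write $\lambda=\lambda_1\le0$ for the exponent of the optimal risk, and define

$$\Lambda(R)=\inf_{0<\beta<1}\Big\{\lambda_\beta+\frac{1-\beta}{\beta}R\Big\},\qquad
R^*=\sup_{0<\beta<1}\frac{\beta}{1-\beta}\,(\lambda-\lambda_\beta)\tag{4}$$

Then $\Lambda(R)\le\lambda$, with equality exactly when $R\ge R^*$.

### 3.3. Analysis

Proofs are deferred to the Appendix. Our first result holds at every horizon and does not require mixing.

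**Theorem 1.** *For every finite POMDP and every $\beta\in(0,1)$,*

$$\max_q\min_\pi M_\beta(q,\pi)=\big(V^{(\beta)}\big)^\beta\tag{5}$$

*Fix any $q$, $K$ and $v>0$, and put $\Delta=K^{1-\beta}(V^{(\beta)}/v)^\beta$.*

*(i) With the minimum taken over all policies, $\Pr(\min_\pi\hat V_\pi\ge v)\le\Delta$.*

*(ii) There are a policy $\pi$ and a set $\mathcal F$ of its trajectories such that the sampled tree meets $\mathcal F$ with probability at most $\Delta$, while the risk of $\pi$ outside $\mathcal F$ is at most $\Delta v$.*

Part (ii) locates the problem in the sample itself. When $\Delta$ is small, declaring the failures in $\mathcal F$ harmless would create a policy with risk far below $v$, yet would usually leave the tree unchanged. Normalizing weights or regularizing cannot distinguish these two situations.

The next result shows that this obstruction is the only one on the exponential scale.

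**Theorem 2.** *Consider a mixing POMDP with admissible classes. Let $K=\lceil e^{RD}\rceil$ with $R>0$, and let $\epsilon>0$.*

*(i) For every sequence of importance distributions, $\hat V\le e^{(\Lambda(R)+\epsilon)D}$ with probability $1-e^{-\Omega(D)}$.*

*(ii) For some sequence of importance distributions, $\hat V\ge e^{(\Lambda(R)-\epsilon)D}$ with probability $1-o(1)$.*

A correct exponent is not enough to choose an action, since the values $Q^*(a)$ differ only by bounded factors. Our main result shows that vanishing relative error requires no additional rate.

**Theorem 3.** *In the setting of Theorem 2, the following hold.*

*(i) If $R>R^*$, there are importance distributions under which $\hat Q(a)/Q^*(a)\to1$ in probability for every action $a$.*

*(ii) If $R<R^*$, there is $\gamma>0$ such that, for every sequence of importance distributions, $\hat V\le e^{-\gamma D}V^*$ with probability $1-e^{-\Omega(D)}$.*

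Above capacity, the selected action is therefore asymptotically optimal. Below capacity, a planner offered a fallback with known risk $e^{-\gamma D/2}V^*$ rejects it with high probability, although it is exponentially safer than every other policy.

The exponent formula also covers *margin events*, such as a vehicle travelling farther than its clearance. Given $f:S\times A\to\mathbb R$, count a trajectory as a failure only if $\sum_t f(s_{t-1},a_t)\ge xD$, and multiply $X_\pi$ by the indicator of this event. The safe state may now be unreachable. Shifting $f$ and $x$, assume $f\le0$. For $\theta\ge0$, let $\Lambda_\theta$ be the function in (4) for the kernel $e^{\theta f(s,a)}p(s',z|s,a)$.

**Theorem 4.** *Consider a mixing POMDP and classes satisfying (P1) and (P3). Suppose that*

$$\Lambda(R,x)=\inf_{\theta\ge0}\{\Lambda_\theta(R)-\theta x\}$$

*is finite in a neighborhood of $(R,x)$. Then both parts of Theorem 2 hold for the margin event, with $\Lambda(R,x)$ in place of $\Lambda(R)$.*

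## 4. Importance distributions

### 4.1. Optimal importance distributions

Take a minimizing $\sigma$ in (3). On the trajectories that it produces with positive probability, every maximizer in (5) is given by

$$q(s_0)\propto b_0(s_0)\,\xi_\varnothing(s_0),\qquad q(s',z\mid h,s,a)\propto p(s',z|s,a)\,\xi_{haz}(s')\tag{6}$$

Luo et al. (2019) also tilt $p$ by an importance function. Theirs is a root mean square under one policy. The function in (6) is a nested mean of order $\beta<1$ under a least favorable randomized policy.

To attain $\Lambda(R)$, we vary $\beta$ during the simulation. Fix a block length $L\ge\ell$. For each state $s$, fix a finite *menu* of $L$-step importance distributions $g\ge p_s/2$. We require that, for every $L$-step importance distribution $q$ from $s$, some entry satisfies $g\ge q/4$ on the support of $p_s$. Any sufficiently fine net of the compact set $\{(q+p_s)/2\}$ will do.

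The *steering distribution* draws $s_0$ from $b_0$ and proceeds block by block. At the start of a block, at time $t$ and with accumulated importance weight $w$, it sets

$$\beta=\left[1+\exp\left(\frac{\log w-(\Lambda(R)+R)\,t}{\sqrt{DL}}\right)\right]^{-1}\tag{7}$$

It then samples the block from the menu entry that maximizes $\min_\pi M_\beta(g,\pi)$. A final incomplete block is sampled from $p$. A scenario whose weight has fallen behind its target thus uses a larger $\beta$, which gives more credit to unlikely large weights.

Theorem 2(ii) uses steering at a rate slightly below $R$. Theorem 3(i) uses fixed block distributions up to a uniformly random block boundary, and steering afterwards. In both cases the tables are independent of $D$. Given the tables and the target exponent, simulating a trajectory and computing its weight takes polynomially many arithmetic operations in $D$.

### 4.2. When the capacity is small

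The following bounds show that positive capacity requires rarity, choice and hidden state together.

**Theorem 5.** *For a mixing POMDP, let $k$ be the largest number of hazard states compatible with a given latest action and observation. Then*

$$0\le R^*\le\min\{\,|\lambda|,\ \log|A|,\ \log k\,\}$$

Here $|\lambda|$ is the rate that natural sampling needs to see the optimal policy fail. For a fully observable problem, $k=1$, so importance sampling removes the entire exponential cost in scenarios.

## 5. Examples

### 5.1. Memoryless hazards

Suppose that the hidden state is drawn afresh from a positive distribution $b=b_0$ at each step, that $|Z|=1$, and that the hazard survives action $a$ with probability $d(s,a)>0$. The transition kernel is then $d(s,a)b(s')$.

**Corollary 1.** *For a memoryless hazard,*

$$\lambda_\beta=\log\min_{\sigma}\sum_s b(s)\Big(\sum_a\sigma(a)\,d(s,a)^\beta\Big)^{1/\beta}\tag{8}$$

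*(i) Let $a^*$ be an optimal action. Then $R^*=0$ if and only if*

$$\sum_s b(s)\,d(s,a^*)\log\frac{d(s,a)}{d(s,a^*)}\ge0\quad\text{for all }a\tag{9}$$

*(ii) If all actions are optimal, then $R^*$ is the Shannon capacity of the channel $W(s|a)=e^{-\lambda}b(s)d(s,a)$, and $\lambda-\Lambda(R)$ is its sphere-packing exponent.*

Consider the ratio $d(s,a)/d(s,a^*)$, conditioned on the hazard surviving $a^*$. Optimality of $a^*$ says that its arithmetic mean is at least one. Zero capacity requires the same of its geometric mean.

### 5.2. RepeatedTiger

At each step, a tiger hides behind the right door with probability $x\le1/2$ and behind the left door otherwise. The robot inspects one door. If the tiger is there, it evades capture with probability $\delta\in(0,1)$. The robot fails if the tiger is still free after $D$ steps.

Inspecting the left door is optimal. By (9), the capacity is positive exactly when $x>(1-x)\delta$. The exponential barrier therefore appears precisely when the rarer state accounts for most of the one-step risk.

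For $x=1/2$, we have $R^*=\log2-H(\delta/(1+\delta))$, where $H$ is binary entropy. At $\delta=0.01$, this is about $0.638$, compared with $0.683$ for natural sampling. Each policy has a zero-variance importance distribution, yet the best distribution for planning lowers the exponent by less than 7%.

## 6. Discussion

The lower bounds hold conditionally on any training data. They therefore apply to the final distribution produced by any learning procedure, including the iterative scheme proposed by Luo et al. (2019). Their proofs use only the marginal law of each scenario, so correlating the scenarios does not help. They do not cover planners that resample particles inside the tree, integrate out hidden states, or draw new scenarios for each candidate policy. When $R^*>0$, a subexponential method must leave the single-distribution framework in some such way.

The positive results have limitations. They count scenarios and do not bound search time. The menus can be very large, and (4) involves a limit, although Lemma 1 bounds the finite-horizon error in each $\lambda_\beta$. Theorem 3 concerns the root action values that an online planner uses, and does not certify the minimizing policy on unsampled branches. For unrestricted search over all policies, the same proof gives accuracy when $R>R^*+\log|Z|$. We have not determined the exact threshold for that planner when $|Z|>1$.

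## 7. Conclusion

Importance-sampled planning for persistent hazards has a sharp sample threshold in every finite mixing POMDP. One power-mean recursion determines this threshold, the planner's optimism below it, and the building blocks of optimal samplers. It remains open to describe the behavior at $R=R^*$, to remove the mixing condition, and to find small representations of capacity-achieving distributions.

## A. Appendix: Proofs

### A.1. Theorem 1

The function $M_\beta(q,\pi)$ is continuous and concave in $q$. The minimax theorem gives

$$\max_q\min_\pi M_\beta(q,\pi)=\min_\sigma\max_q\mathbb E_{\pi\sim\sigma}M_\beta(q,\pi)\tag{10}$$

where $\sigma$ ranges over mixtures of policies. By Kuhn's theorem, mixtures and randomized policies induce the same weights on histories.

Fix $\sigma$. For $x_i\ge0$ and $\sum_iq_i\le1$, Hölder's inequality gives $\sum_ix_i^\beta q_i^{1-\beta}\le(\sum_ix_i)^\beta$, with equality for the probability vector $q_i\propto x_i$. By backward induction, the largest continuation value from $(h,s)$ is $\xi_h(s)^\beta$, attained by (6). This proves (5). Strict concavity shows that all maximizers agree on trajectories of positive probability under $\sigma$, as stated in Section 4.1.

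For (i), let $\sigma$ be a minimizer in (10). Subadditivity of $x\mapsto x^\beta$ gives

$$\mathbb E\Big(\min_{\pi\in\operatorname{supp}\sigma}\hat V_\pi^\beta\Big)\le\mathbb E_{\pi\sim\sigma}\mathbb E\big(\hat V_\pi^\beta\big)\le K^{1-\beta}\,\mathbb E_{\pi\sim\sigma}M_\beta(q,\pi)\tag{11}$$

Now apply Markov's inequality.

For (ii), choose $\pi$ with $M_\beta(q,\pi)\le(V^{(\beta)})^\beta$, and let $\mathcal F=\{\zeta\in\pi:p(\zeta)>Kv\,q(\zeta)\}$. A scenario's tree meets $\mathcal F$ only if its simulation under $\pi$ does. The probability that any scenario does so is at most

$$Kq(\mathcal F)\le K(Kv)^{-\beta}M_\beta(q,\pi)\le\Delta$$

The risk outside $\mathcal F$ is at most $(Kv)^{1-\beta}M_\beta(q,\pi)\le\Delta v$. ∎

### A.2. Consequences of mixing

Let $p_{\min}$ be the least positive entry of the kernel. By mixing, there is $\eta\in(0,1]$ with $P_h(s,s')\ge\eta P_h(\tilde s,s')$ for all states and all histories of length $\ell$. Consequently, for any nonnegative function $\varphi$ of histories of a fixed length at least $\ell$,

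$$\sum_\zeta p_s(\zeta)\varphi(h)\ge\eta\sum_\zeta p_{\tilde s}(\zeta)\varphi(h)\tag{12}$$

where $h$ is the history of $\zeta$.

Put $c=\eta|S|^{-\ell}$. Let $m_\beta(L;b)$ be the value in (5) for horizon $L$ and initial belief $b$, and write $m_\beta(L)=m_\beta(L;b_0)$. We include $\beta=1$ by setting $M_1(q,\pi)=V_\pi$.

**Lemma 1.** *Let $0<\beta\le1$ and $L\ge\ell$. The limit $\lambda_\beta$ exists, and for every belief $b$,*

$$c^2e^{\beta\lambda_\beta L}\le m_\beta(L;b)\le c^{-2}e^{\beta\lambda_\beta L}$$

*Moreover, one mixture $\sigma_L$ satisfies $\mathbb E_{\sigma_L}M_\beta(q,\pi)\le c^{-2}e^{\beta\lambda_\beta L}$ for all $q$ and all initial beliefs.*

*Proof.* We first transfer a sampler $q$ from a belief $b$ to a belief $b'$. Write $\zeta=(x,y)$, where $x=(s_0,\dots,s_{\ell-1})$ and $y$ is the rest. Let $p_b(y)$ and $q(y)$ denote sums over $x$. Define $q'(x,y)=|S|^{-\ell}q(y)$. This has the form (1): run $q$ internally and replace its first $\ell$ states by uniform ones.

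Mixing gives $p_{b'}(y)\ge\eta p_b(y)$. Subadditivity and Hölder's inequality then give

$$\sum_xp_{b'}(x,y)^\beta q'(x,y)^{1-\beta}\ge c\,p_b(y)^\beta q(y)^{1-\beta}\ge c\sum_xp_b(x,y)^\beta q(x,y)^{1-\beta}$$

Whether $\zeta\in\pi$ depends only on $y$. The transfer therefore retains at least a fraction $c$ of $M_\beta$, simultaneously for all policies.

Let $\sigma_L$ minimize (10) at $b_0$. By transfer, its value against any sampler from any belief is at most $m_\beta(L)/c$. Concatenating optimal samplers gives the first inequality below, and concatenating independent optimal mixtures gives the second:

$$c\,m_\beta(L)m_\beta(L')\le m_\beta(L+L')\le c^{-1}m_\beta(L)m_\beta(L'),\qquad L,L'\ge\ell$$

By (2), $p_{\min}^L\le V^{(\beta)}\le1$ at horizon $L$. Fekete's lemma now gives a finite limit $\lambda_\beta$, with $|\log m_\beta(L)-\beta\lambda_\beta L|\le\log(1/c)$. One more transfer proves the claims. ∎

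We record two consequences. First, there is $\kappa\ge1$ such that the optimal risk from any belief, at any horizon $j\ge0$, lies in

$$[\kappa^{-1}e^{\lambda j},\ \kappa e^{\lambda j}]\tag{13}$$

Second, with $c_1=c^2/4$, the best menu entry $g$ for a given $\beta$ satisfies

$$\min_\pi M_\beta(g,\pi)\ge c_1e^{\beta\lambda_\beta L}\tag{14}$$

*Admissibility of policy graphs.* For graphs with at most $D^{2|S|}$ nodes, (P1) follows by counting. A policy in (P3) needs at most $D|Z|^L$ nodes.

For (P2), the risks of a policy from different states are within a constant factor of one another. This follows from (12), or from the lower bound $p_{\min}^\ell$ at shorter horizons. Rounding a belief to the grid of multiples of $D^{-2}$ therefore changes every risk by a factor $1+O(D^{-2})$.

Use one node for each time and grid belief. The node takes an optimal action for its belief and moves to the rounded posterior. Add a root that takes $a$ at $b_0$. This graph has $O(D^{2|S|-1})$ nodes, and backward induction bounds its risk by $(1+O(D^{-2}))^{2D}Q^*(a)$.

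### A.3. Theorem 2

For (i), choose $\beta$ with $\lambda_\beta+(1/\beta-1)R<\Lambda(R)+\epsilon/3$. Then choose $L\ge\ell$ with $\log(c^{-2})<\beta L\epsilon/3$. Draw an independent policy from $\sigma_L$ for each complete block, and use a fixed action in the remaining steps. By (P3), this mixture is supported on $\Pi_D$ for large $D$.

The incomplete block contributes a factor at most one to $M_\beta$. Summing over the other blocks from last to first, Lemma 1 bounds the expected $M_\beta$ by $(c^{-2}e^{\beta\lambda_\beta L})^{\lfloor D/L\rfloor}$. Inequality (11) holds for every mixture, so

$$\Pr\big(\hat V\ge e^{(\Lambda(R)+\epsilon)D}\big)=O(e^{-\beta\epsilon D/3})$$

For (ii), define the *coverage*

$$\mathcal C_\pi(q,B)=\mathbb E\min\{X_\pi,B\}=\sum_{\zeta\in\pi}\min\{p(\zeta),Bq(\zeta)\}$$

If $\mathcal C_\pi(q,B)\ge v$ and $0<\alpha<1$, the Chernoff bound for the truncated weights gives

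$$\Pr\big(\hat V_\pi<(1-\alpha)v\big)\le\exp\big(-\alpha^2Kv/(2B)\big)\tag{15}$$

**Lemma 2.** *Fix $R\ge0$ and put $y=\Lambda(R)$. There is a constant $C$ such that, for all $L\ge\ell$, all horizons $D$, all initial beliefs and all policies, the steering distribution satisfies*

$$\mathcal C_\pi\big(q,e^{(y+R)D}\big)\ge\exp\Big(yD-C\big(D/L+\sqrt{DL}+L\big)\Big)$$

*Proof.* The case $D=0$ is trivial. Let $n=\lfloor D/L\rfloor$ and $\tau=\sqrt{DL}$, and consider only trajectories with $p>0$. For a block $\omega$ that starts at $s$ with order $\beta$ and menu entry $g$, put

$$\nu(\omega)=\frac{p_s(\omega)^\beta g(\omega)^{1-\beta}}{c_1e^{\beta\lambda_\beta L}}$$

By (14), $\nu$ has mass at least one on every block policy. Let $\nu(\zeta)$ be the initial state probability times the product of these factors over the $n$ blocks. Backward summation shows that $\nu$ has mass at least one on every $nL$-step policy.

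Define the block increments

$$u^1=\log\frac{\nu(\omega)}{p_s(\omega)}+yL,\qquad u^2=\log\frac{\nu(\omega)}{g(\omega)}-RL$$

and let $U^1,U^2$ be their running sums. By (4), every block outcome satisfies

$$\beta u^1+(1-\beta)u^2=\log\frac1{c_1}+L\big(\beta y-\beta\lambda_\beta-(1-\beta)R\big)\le\log\frac1{c_1}$$

Also $|u^1-u^2|=O(L)$, because $p_{\min}^L\le p_s/g\le2$.

At time $t$, we have $U^1-U^2=(y+R)t-\log w$. Thus (7) says that $(\beta,1-\beta)$ is proportional to $(e^{U^1/\tau},e^{U^2/\tau})$. By Hoeffding's lemma, each block increases $\tau\log(e^{U^1/\tau}+e^{U^2/\tau})$ by

$$\tau\log\big(\beta e^{u^1/\tau}+(1-\beta)e^{u^2/\tau}\big)\le\log\frac1{c_1}+O(L^2/\tau)$$

This potential starts at $\tau\log2$. Hence, on every trajectory, both final sums are at most some $E=O(D/L+\sqrt{DL})$. Equivalently,

$$\nu(\zeta)\le e^E\min\{e^{-ynL}p(\zeta),\ e^{RnL}q(\zeta)\}$$

Sum this inequality over $\zeta\in\pi$. The incomplete block multiplies the resulting lower bound by at least $p_{\min}^Le^{-|y|L}$. ∎

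The function $\Lambda$ is finite and concave, so it is continuous at $R>0$. Choose $R'\in(0,R)$ with $\Lambda(R')>\Lambda(R)-\epsilon/2$. Apply Lemma 2 at $R'$, with $L$ so large that the loss in the exponent is eventually at most $D\min\{\epsilon/4,(R-R')/2\}$.

In (15), we then have $Kv/B\ge e^{(R-R')D/2}$. Take $\alpha=1/2$ and apply a union bound using (P1). This proves (ii). ∎

### A.4. Theorem 3

Part (ii) follows from Theorem 2(i) and (13).

For part (i), we first show that almost all the risk of a uniformly near-optimal policy can be covered. We then treat arbitrary policies. Along each history, either most blocks are near-optimal, or the policy accumulates enough excess risk to absorb the loss in Lemma 2.

For a $j$-step trajectory $\omega$ from $s$, put $N(\omega)=e^{-\lambda j}p_s(\omega)$. Say that $g$ *covers $\omega$ at rate $r$* if $N(\omega)\le e^{rj}g(\omega)$. Put

$$C_0=\max\{e\kappa^2/\eta,\ e^{-\lambda\ell}\}$$

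A policy is *tight at $s$* if, after every prefix that it produces from $s$ with positive probability, the probability of staying in $S$ for $j$ more steps is at most $C_0e^{\lambda j}$. This is required for every $j$ within the horizon. Every block of a tight policy is again tight at its starting state.

**Lemma 3.** *For every $r>R^*$ and $\epsilon>0$, there are $L\ge\ell$ and $L$-step importance distributions $g_s\ge p_s/2$ with the following property. For every $s$ and every $\pi$ tight at $s$, the trajectories of $\pi$ that $g_s$ does not cover at rate $r$ have $N$-mass at most $\epsilon$.*

*Proof.* Call $r\ge0$ *sufficient* if there are samplers for which this uncovered mass tends to zero with the horizon, uniformly over states and tight policies. Sampling from $p$ shows that $|\lambda|$ is sufficient. Let $r_0$ be the infimum of the sufficient rates.

It is enough to prove $r_0\le R^*$, since averaging a sampler with $p$ costs only a factor of two. Suppose instead that $r_1=R^*+\delta<r_0$ for some $\delta>0$.

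*Step 1: a fixed amount of mass can be covered at rate $r_1$.* Put $J=\log(2C_0/c_1)$ and $\beta=1-J/(\delta L)$, with $L$ large enough that $\beta\ge1/2$. By (4), $\beta\lambda_\beta\ge\beta\lambda-(1-\beta)R^*$. Thus (14) provides $g'$ such that, for every $\pi$,

$$\sum_{\omega\in\pi}N(\omega)^\beta\big(e^{R^*L}g'(\omega)\big)^{1-\beta}\ge c_1$$

If $\pi$ is tight, the trajectories not covered at rate $r_1$ contribute at most $C_0e^{-J}=c_1/2$. By Hölder's inequality, the covered ones contribute at most $N(\text{covered})^\beta e^{JR^*/\delta}$. Therefore

$$N(\text{covered})\ge\rho:=\big(c_1e^{-JR^*/\delta}/2\big)^2$$

The constant $\rho>0$ does not depend on $L$.

*Step 2: repeating blocks lowers the sufficient rate.* Fix $r>r_0$ and $\epsilon'>0$. For large $L$, some $g''$ leaves mass at most $\epsilon'$ uncovered at rate $r$. On a much longer horizon, use $g=(g'+g''+p)/3$ in each complete block and $p$ in the remainder.

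Take a tight policy for the long horizon, and condition its trajectory on failure. By tightness and (13), every reachable continuation risk over $j$ steps lies between $\kappa^{-1}e^{\lambda j}$ and $C_0e^{\lambda j}$. Given the past, the next block therefore has density between $1/\kappa_1$ and $\kappa_1$ with respect to $N$ on its block policy, where $\kappa_1=\kappa C_0$.

For each block, $\log(N/g)\le LY+\log3$, where

$$Y=r-(r-r_1)\,\mathbf 1\{g'\text{ covers at }r_1\}+|\lambda|\,\mathbf 1\{g''\text{ does not cover at }r\}$$

The conditional mean of $Y$ is at most $r-(r-r_1)\rho/\kappa_1+|\lambda|\kappa_1\epsilon'$. By the Azuma–Hoeffding inequality, the probability that the average of $Y$ exceeds this bound by a fixed amount tends to zero, uniformly over tight policies. The remainder adds at most $|\lambda|L$ to the logarithmic ratio, and $N$-mass is at most $C_0$ times conditional probability. Hence

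$$r_0\le r-\frac{(r-r_1)\rho}{\kappa_1}+|\lambda|\kappa_1\epsilon'+\frac{\log3}{L}$$

Let $L\to\infty$, then $\epsilon'\to0$, then $r\downarrow r_0$. This gives $r_0\le r_0-(r_0-r_1)\rho/\kappa_1$, a contradiction. ∎

*Proof of Theorem 3(i).* Fix $r\in(R^*,R)$, and put

$$\delta=(R-r)/3,\qquad \bar\lambda=|\lambda|+1,\qquad \epsilon=\delta/(6\bar\lambda C_0^2)$$

Take $L$ and $g_s$ from Lemma 3, and put $\gamma=\delta/(6\bar\lambda L)$.

Since $\Lambda(r)=\lambda$, Lemma 2 provides a steering distribution at rate $r$ with target exponent $\lambda$. Choose its block length, at least $L$, so that for large $D$ its loss is at most $\gamma D$ at every horizon up to $D$.

Let $n=\lfloor D/L\rfloor$. The distribution $q^{(j)}$ draws $s_0\sim b_0$, uses the $g_s$ for $j$ blocks, and then starts steering afresh for the remaining horizon. Put

$$q=\frac1{n+1}\sum_{j=0}^nq^{(j)},\qquad B=e^{(\lambda+r+2\delta)D}$$

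We claim that, uniformly over all policies $\pi$ with first action $a$,

$$\mathcal C_\pi(q,B)\ge(1-o(1))\,Q^*(a)\tag{16}$$

*Step 1: a comparison measure.* For a history $h$ of positive probability, let $b_h=b_0P_h$ be the unnormalized belief. Let $\bar V(h)$ be the least failure mass attainable from $b_h$ in the remaining steps. The *slack* of action $a'$ at $h$ is

$$\log\frac{\sum_z\bar V(ha'z)}{\bar V(h)}\ge0$$

and some action has slack zero. Let $G(h)$ be the total slack along $h$. For any continuation policy, its descendants $h'$ of $h$ at any fixed depth satisfy

$$\sum_{h'}\bar V(h')e^{-(G(h')-G(h))}=\bar V(h)\tag{17}$$

This follows by induction on the depth. In particular,

$$\mu(\zeta)=p(\zeta)e^{-G(h_D)}/V^*$$

is a probability distribution on $\zeta\in\pi$, where $h_t$ is the history of $\zeta$ up to time $t$. The first slack is $\log(Q^*(a)/V^*)$, so

$$p(\zeta)\ge Q^*(a)\mu(\zeta)\tag{18}$$

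For a prefix with history $h$ and last state $s$, we have

$$V^*\mu(\zeta_{0:t})=p(\zeta_{0:t})\,e^{-G(h)}\,\alpha_h(s)\tag{19}$$

Here $\alpha_h(s)$ sums $p_s$ over the continuations under $\pi$, each weighted by $e^{-(G(h_D)-G(h))}$. By (17), $\sum_sb_h(s)\alpha_h(s)=\bar V(h)$. Together with (12) and (13), this gives, for $D-t\ge\ell$,

$$C_0^{-1}e^{\lambda(D-t)}\le\alpha_h(s)\le C_0e^{\lambda(D-t)}\tag{20}$$

The upper bound also holds for $D-t<\ell$, since $\alpha_h\le1$. Thus, given the past, the $\mu$-probability of the next complete block $\omega$ is at most $C_0^2N(\omega)$.

*Step 2: blocks with little slack are usually covered.* Fix the past at a block boundary. Modify $\pi$ within the next block by switching to zero-slack actions just before the slack of that block would exceed one. The modified policy contains all block trajectories of $\pi$ with slack at most one.

The modified policy is tight. Indeed, (17) gives $\sum_{h'}\bar V(h')\le e\bar V(h)$ for descendants within the block. By (13), the probability of staying in $S$ for $j$ steps from the belief at $h$ is at most $e\kappa^2e^{\lambda j}$. For $j\ge\ell$, inequality (12) turns this into the bound $C_0e^{\lambda j}$ from each state. For $j<\ell$, that bound is at least one.

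Call a block *bad* if its slack is at most one and $g_s$ does not cover it at rate $r$. By Lemma 3 and Step 1, each block is bad with conditional $\mu$-probability at most $C_0^2\epsilon$. By Azuma–Hoeffding, there are at most $2C_0^2\epsilon n$ bad blocks with $\mu$-probability $1-o(1)$, uniformly in $\pi$.

Stop at the first boundary $t=jL$ with $G(h_t)\ge2\gamma D$, or at $t=nL$ if there is none. At most $2\gamma D+1$ blocks of the stopped prefix have slack above one. Every block satisfies $\log(N/g_s)\le\bar\lambda L$. For large $D$, our constants give

$$\bar\lambda L\,(2\gamma D+1+2C_0^2\epsilon n)\le\delta D$$

Hence, with $\mu$-probability $1-o(1)$, the stopped prefix satisfies

$$p(\zeta_{0:t})\le e^{(\lambda+r)t+\delta D}\,q^{(j)}(\zeta_{0:t})\tag{21}$$

*Step 3: summing over stopped prefixes.* We show that, for large $D$, the continuations of each prefix satisfying (21) contribute at least $Q^*(a)\mu(\zeta_{0:t})$ to the coverage.

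If $G(h_t)<2\gamma D$, then $t=nL$, and $q^{(n)}$ samples the remaining steps from $p$. By (21), $p(\zeta)\le Bq(\zeta)$ for every continuation. The required bound follows from (18).

If $G(h_t)\ge2\gamma D$, let $\tilde q$ be the steering distribution from $s_t$. For a continuation $\omega$, inequality (21) gives

$$Bq(\zeta)\ge p(\zeta_{0:t})\,e^{(\lambda+r)(D-t)}\,\tilde q(\omega)$$

By Lemma 2, followed by (19) and (20), the contribution is at least

$$p(\zeta_{0:t})\,e^{\lambda(D-t)-\gamma D}\ge C_0^{-1}e^{\gamma D}\,V^*\mu(\zeta_{0:t})$$

This suffices, since (13) bounds $Q^*(a)/V^*$ by a constant. The stopped prefixes partition the trajectories, so (16) follows.

*Step 4: concentration.* We have $KQ^*(a)/B\ge e^{\delta D}/\kappa$. By (15), (16) and (P1), the ratio $Y_a=\hat Q(a)/Q^*(a)$ satisfies $\Pr(Y_a<1-\alpha)\to0$ for every $\alpha>0$. By (P2), $\mathbb EY_a\le1+o(1)$. Since $Y_a\ge0$,

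$$\mathbb E|Y_a-1|=\mathbb E(Y_a-1)+2\,\mathbb E(1-Y_a)_+\to0$$

This completes the proof. ∎

### A.5. Theorem 4

Write $F$ for the sum of $f$ along a trajectory. Since $\mathbf 1\{F\ge xD\}\le e^{\theta(F-xD)}$, the upper bound follows by applying Theorem 2(i) to the tilted kernel, with $\theta$ close to optimal. That part of the theorem uses only (P3).

For the lower bound, $\Lambda(\cdot,\cdot)$ is concave and hence continuous near $(R,x)$. Choose $R'<R$ and $x'>x$ with $y=\Lambda(R',x')>\Lambda(R,x)-\epsilon/2$. Choose $\Theta$ with $\Theta(x'-x)>|y|+\epsilon$.

The tilted kernels with $0\le\theta\le\Theta$ share a mixing constant and have the same support. Thus (14) holds for all of them with the same menus and a common $c_1$. Denote their exponents by $\lambda_{\beta,\theta}$.

We repeat the proof of Lemma 2 with three running sums. Let $(w_1,w_2,w_3)$ be the probability vector proportional to $(e^{U^i/\tau})_{i=1}^3$. Set $\beta=w_1+w_3$ and $\theta=\Theta w_3/\beta$, use the best menu entry for this pair, and put

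$$\nu(\omega)=\frac{\big(p_s(\omega)e^{\theta F(\omega)}\big)^\beta g(\omega)^{1-\beta}}{c_1e^{\beta\lambda_{\beta,\theta}L}}$$

Define $u^1,u^2$ as before, at rate $R'$, and let $u^3=u^1-\Theta(F(\omega)-x'L)$. The three increments differ by $O(L)$, and

$$\sum_iw_iu^i=\log\frac1{c_1}+L\big(\beta y+\beta\theta x'-\beta\lambda_{\beta,\theta}-(1-\beta)R'\big)\le\log\frac1{c_1}$$

The potential $\tau\log\sum_ie^{U^i/\tau}$ therefore gives, for every $\pi$,

$$\sum_{\zeta\in\pi}\min\big\{p,\ p\,e^{\Theta(F-x'D)},\ e^{(y+R')D}q\big\}\ge e^{yD-O(D/L+\sqrt{DL}+L)}$$

Trajectories with $F<xD$ contribute at most $e^{-\Theta(x'-x)D}\le e^{(y-\epsilon)D}$. For large fixed $L$, this is negligible compared with the right-hand side. Apply (15) and (P1) as in Theorem 2(ii). ∎

### A.6. Theorem 5 and Corollary 1

*Proof of Theorem 5.* Nonnegativity follows from $\lambda_\beta\le\lambda$. Taking $q=p$ in (5) gives $\beta\lambda_\beta\ge\lambda$, so $R^*\le|\lambda|$.

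Put $\rho=1/\beta-1$. If $\sigma'$ is the probability vector proportional to $\sigma^{1/\beta}$, then

$$\Big(\sum_a\sigma_ax_a^\beta\Big)^{1/\beta}\ge\sum_a\sigma_a^{1/\beta}x_a\ge|A|^{-\rho}\sum_a\sigma'_ax_a$$

Applying this throughout (2) gives $V^{(\beta)}\ge|A|^{-\rho D}V^*$. Hence $R^*\le\log|A|$.

For the last bound, put $x_{s,a}=b_h(s)\xi_{h,a}(s)$ and $y_s=\sum_a\sigma(a|h)x_{s,a}^\beta$. Except at the root, at most $k$ of the $y_s$ are nonzero. Therefore

$$\sum_sb_h(s)\xi_h(s)=\sum_sy_s^{1/\beta}\ge k^{-\rho}\Big(\sum_sy_s\Big)^{1/\beta}\ge k^{-\rho}\min_a\sum_{z,s'}b_{haz}(s')\xi_{haz}(s')$$

Backward induction gives $V^{(\beta)}\ge|S|^{-\rho}k^{-\rho(D-1)}V^*$, so $R^*\le\log k$. ∎

*Proof of Corollary 1.* Here $\xi_{h,a}(s)=d(s,a)\sum_{s'}b(s')\xi_{ha}(s')$. The subtrees can be minimized separately, which gives (8) by induction.

We have $R^*=0$ exactly when the point mass at $a^*$ minimizes (8) for every $\beta\in(0,1)$. The sum in (8) is convex in $\sigma$, so this is equivalent to the first-order conditions

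$$\sum_sb(s)d(s,a^*)\left[\Big(\frac{d(s,a)}{d(s,a^*)}\Big)^\beta-1\right]\ge0\quad\text{for all }a,\beta$$

Dividing by $\beta$ and letting $\beta\to0$ gives (9). Conversely, (9) implies these conditions because $u^\beta-1\ge\beta\log u$.

If all actions are optimal, (8) reads $\lambda_\beta=\lambda-(1/\beta-1)C_\beta$, where

$$C_\beta=\max_\sigma\frac{\beta}{\beta-1}\log\sum_s\Big(\sum_a\sigma(a)W(s|a)^\beta\Big)^{1/\beta}$$

is the Rényi capacity of $W$. It is nondecreasing in $\beta$ and tends to the Shannon capacity as $\beta\uparrow1$ (Nakiboğlu, 2019, Lemma 3). By (4), $R^*=\sup_{\beta<1}C_\beta$ is that capacity. Also $\lambda-\Lambda(R)=\sup_{\beta<1}(1/\beta-1)(C_\beta-R)$, which is the definition of the sphere-packing exponent. ∎
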